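\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Rem}{Remark}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\R{\mathbb{R}}
\def\gB{\mathcal{B}}
\def\gN{\mathcal{N}}
\def\gO{\mathcal{O}}
\def\gR{\mathcal{R}}
\def\gX{\mathcal{X}}
\def\sP{\mathsf{P}}
\def\sQ{\mathsf{Q}}
\def\FDR{\mathrm{FDR}}
\def\iid{\mathrm{iid}}

\title{\bf Conditional FDR Control with a Finite Calibration Set:\\
the Exact Worst-Case Power Limit under Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much calibration data conformal outlier detection needs when the false discovery rate (FDR) must be at most $\alpha$ inside every covariate subgroup of a given class, however small the subgroup. There are $n$ calibration points and $m$ test points, and the inliers are only assumed exchangeable. Let $m/(m+n)\to\pi\in(0,1)$, and let there be between $k$ and $2k$ outliers, with $k\to\infty$ and $k=o(m)$, whose scores have null tail probability at most $k^{b}/m$ for some $b\in(0,1)$. We prove that the best attainable power, in the worst case over classes of fixed VC dimension $D$, converges to
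\[
\min\Big\{1,\frac{\alpha}{1-(1-\pi)^{L}}\Big\},\qquad L=1+\Big\lfloor\frac{D-1}{1-b}\Big\rfloor,
\]
except possibly at the values of $b$ where $L$ jumps. A randomized procedure with finite-sample validity attains this limit, and the hyperplanes of $\R^D$ are a worst class. Hence, for $D\ge2$, the worst-case cost of conditioning is a power of $k$ at every fixed ratio $n/m$, and its exponent is a step function of that ratio. For balls, boxes and half-spaces in dimension at least four, non-asymptotic bounds that match up to constants in the prefactor and the exponent show the same phenomenon with i.i.d.\ inliers.
\end{abstract}

\section{Introduction}

Conformal inference turns the output of any learning algorithm into a test with a finite-sample guarantee. Suppose we hold $n$ clean calibration points and $m$ test points, some of which are outliers. Applying the Benjamini--Hochberg (BH) procedure \citep{bh} to conformal $p$-values gives $R$ discoveries, of which $F$ are false, with
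\begin{equation}\label{eq:marg}
\FDR=\E\Big(\frac{F}{R\vee1}\Big)\le\alpha
\end{equation}
\citep{bates}. This is a marginal statement. The false discoveries may all fall in one region of the covariate space, and a user who looks only at that region is not protected. Writing $R(B)$ and $F(B)$ for the same counts among test points with covariate in $B$, we ask for
\begin{equation}\label{eq:cond}
\FDR(B):=\E\Big(\frac{F(B)}{R(B)\vee1}\Big)\le\alpha\qquad\text{for every }B\in\gB,
\end{equation}
where $\gB$ is a class of overlapping subgroups, such as the neighbourhoods of all centres and all bandwidths.

\citet{wu24} developed conditional testing with localized conformal $p$-values. They bounded the inflation of the per-selection and family-wise error rates within a subgroup, while their FDR guarantee is the marginal one \eqref{eq:marg}. They also singled out the loss of effective sample size as a drawback of localization. This raises a question that does not depend on any particular $p$-value: \emph{with a calibration set of a given size, how much power can a procedure satisfying \eqref{eq:cond} have?}

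The natural scale is the following. Suppose there are about $k$ outliers, whose scores have null tail probability $k^b/m$. Then $b=0$ is the limit of the Bonferroni correction and $b=1$ is the limit of BH. Under \eqref{eq:marg}, every $b<1$ is detectable when $n$ is proportional to $m$. Under \eqref{eq:cond} the answer is very different, and we determine it exactly in the worst case over VC classes.

\subsection{Our contributions}
\begin{itemize}
\item We give a randomized procedure that satisfies \eqref{eq:cond} in finite samples, for any VC class, exchangeable inliers and arbitrary outliers. It reveals which points are calibration points one at a time, and steers away from subgroups in which it has met them.
\item We find the limiting worst-case power over classes of fixed VC dimension, when $n\asymp m$, $k\to\infty$, $k=o(m)$ and $b$ is not a jump point (Theorem~\ref{the:exact}). This is the main result. For example, take $\alpha=0.1$ and $D=3$. The supremum of the exponents $b$ detectable with full power is $1/3$, $1/2$ and $3/5$ for $n/m=30$, $40$ and $50$. For $n=m$ the limiting power is below $0.115$ for every $b>0$.
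\item The lower bound in Theorem~\ref{the:exact} uses exchangeable inliers that are not i.i.d. For balls, boxes and half-spaces in $\R^d$, $d\ge4$, we prove a non-asymptotic lower bound with i.i.d.\ inliers. When $n\gtrsim m/\alpha$, our procedure matches it up to constants in the prefactor and the exponent (Theorem~\ref{the:geo}).
\end{itemize}

\subsection{Related works}
For prediction sets, the limits of distribution-free subgroup guarantees were studied by \citet{limits}. \citet{hore} and \citet{gibbs} give local and class-conditional coverage, and \citet{aldirawi} treat group-conditional risk control. These guarantees concern one test point at a time. Three other lines of work are close to this paper.
\begin{itemize}
\item {\bf Conformal outlier detection.} \citet{mary} show that a null sample of order $m/(\alpha k)$ suffices to imitate the oracle BH procedure under \eqref{eq:marg}. \citet{wu26} increase the effective sample size of localized $p$-values by using the test data, again with marginal FDR control. \citet{song} bound the false discovery proportion simultaneously over thresholds.
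\item {\bf Error control on subsets.} That FDR control does not pass to subsets is well known \citep{efron}. Remedies include separate control in disjoint groups \citep{rava}, control of group-level discoveries \citep{pfilter}, control after a prescribed filter \citep{focused}, and post hoc confidence bounds \citep{durand}. We know of no result that determines the calibration size needed for \eqref{eq:cond}.
\item {\bf Sources of our tools.} Gradual unmasking comes from \citet{knockoffs}, \citet{adapt} and \citet{bonus}. Our weight update is that of Winnow \citep{winnow}, and our sampling step is in the spirit of apple tasting \citep{apple} and its subgroup version \citep{blum}. Charging a false discovery to the earlier discoveries is a device from online testing \citep{lond}. Lemma~\ref{lem:geo} is a sparse version of constructions of \citet{pach} and \citet{csikos}, and uses their liftings to orthants and half-spaces.
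\end{itemize}

\subsection{Organization and notations}
Section~\ref{sec:method} defines the procedure and gives its basic properties. Section~\ref{sec:cost} contains the minimax results, and Section~\ref{sec:end} discusses what is left open. Proofs are in the Appendix.

{\bf Notations.} We write $[n]=\{1,\dots,n\}$, $N=n+m$, $y_+=y\vee0$, and $\I\{\cdot\}$ for an indicator. For a set $G$ of observations, the \emph{trace} $G\cap B$ consists of those whose covariate lies in $B$. By Sauer's lemma, a class of VC dimension at most $D$ has at most $(e\ell/D)^D$ traces on $\ell\ge D$ points. Throughout, $\alpha\in(0,1)$ and $D\ge1$.

\section{Conditional FDR control by unmasking}\label{sec:method}

\subsection{Recap: conformal outlier detection}
An observation is a pair $Z=(X,V)\in\gX\times\R$ of a covariate and a non-conformity score. The score function is trained on separate data. It may be, for example, minus a localized conformal $p$-value computed against a training fold.

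A \emph{configuration} consists of a set $\gO$ of test indices (the outliers), fixed values for these observations, and an exchangeable law for all the other calibration and test observations (the inliers). Random outliers are covered by conditioning, provided the inliers are exchangeable given the outliers. A procedure, possibly randomized, returns a set $\gR$ of test indices. It is \emph{$\gB$-valid} if \eqref{eq:cond} holds in every configuration.

The conformal $p$-value of a score $v$ against $n_0$ clean scores is $(1+\#\{i:V_i\ge v\})/(n_0+1)$. It is super-uniform for an inlier. Rejecting when it is at most $\alpha/m$ controls the family-wise error rate, so this Bonferroni rule is $\gB$-valid for every $\gB$.

\subsection{From $p$-values to prices}
Shuffle the $N$ observations uniformly at random. The shuffled values form the \emph{pool}. Each position carries a hidden \emph{tag}, calibration or test. Without looking at the tags, choose a set $G$ of at most $\ell$ \emph{candidates}. The choice may use the pool and a held-out fold of inliers. For instance, $G$ may consist of the points with a small conformal $p$-value against that fold. In this section $n$ counts only the calibration points in the pool.

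Let $\gB$ have VC dimension at most $D\le\ell$, and put $\gN=1+(e\ell/D)^D$. To \emph{open} a candidate is to reveal its tag.

\begin{algorithm}[h!]
\caption{Unmasking at inverse prices}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Candidates $G$; class $\gB$; parameters $\theta,\epsilon>0$ and $\zeta\in(0,1)$
\STATE Give weight $w_T=1/\gN$ to each distinct set $T$ in $\{G\cap B:B\in\gB\}\cup\{G\}$
\WHILE{some candidate is unopened and $\sum_Tw_T\le1/\zeta$}
\STATE Compute the price $p(i)=\sum_{T\ni i}w_T$ of each unopened candidate $i$
\STATE Open one such $i$, drawn with probability proportional to $1/p(i)$
\STATE For all $T\ni i$, multiply $w_T$ by $e^{\theta}$ if $i$ is a calibration point, and by $e^{-\epsilon}$ otherwise
\ENDWHILE
\ENSURE The set $\gR$ of opened test points
\end{algorithmic}
\end{algorithm}

A calibration point found in a subgroup makes the whole subgroup more expensive. Sampling at inverse prices makes the expected change of the total weight independent, in sign, of how the subgroups overlap. Once the traces are listed, the algorithm uses $O(\ell^2\gN)$ arithmetic operations.

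\subsection{Basic properties}
Put
\[
\gamma=\frac{m}{n+1},\qquad\lambda=\log\frac{\gN}{\zeta},\qquad A=\frac{e^\theta-1}{1-e^{-\epsilon}}.
\]

\begin{The}[Finite-sample conditional FDR]\label{the:valid}
In every configuration and for every $B\in\gB$, Algorithm~\ref{alg} satisfies
\[
\FDR(B)\le\gamma\Big(1+\frac{\lambda+\epsilon\log\ell}{\theta}\Big).
\]
Moreover, for $s\ge1$ and $H=\lceil1+(\lambda+\epsilon s)/\theta\rceil$,
\[
\E\Big(\frac{F(B)}{R(B)\vee s}\Big)\le\frac{\gamma H+2\sqrt{\gamma(1+\gamma)H}}{s}.
\]
\end{The}

Neither bound involves the probability of $B$. The next result says that few test candidates are lost, wherever the calibration points lie.

\begin{The}[Retention]\label{the:keep}
Fix the data, and let $G$ contain $m_G$ test points and $n_G$ calibration points.
\begin{itemize}
\item[(i)] With probability at least $1-\zeta$, at most $An_G$ test candidates stay unopened.
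\item[(ii)] For $p_0>0$, the expected number of test candidates that stay unopened, or are opened at a price above $p_0$, is at most
\[
\zeta m_G+2An_G+\frac{2}{(1-e^{-\epsilon})p_0}.
\]
\end{itemize}
\end{The}

\begin{Rem}\label{rem:floor}
The second bound of Theorem~\ref{the:valid} is useful even when $n\le m$. Let $\xi\in(0,1/2)$ and $\lambda\ge1$, and choose $\theta+\epsilon=\xi$ with $\gamma\epsilon/\theta=(1-\xi)\alpha$. If $s\ge16\lambda(1+\gamma)/(\alpha\xi^2)$, then $\gamma H/s\le(1-7\xi/8)\alpha$ and the square-root term contributes at most $\xi\alpha/2$. The bound is then at most $\alpha$, while $A\le e^\xi\gamma/\{(1-\xi)\alpha\}$. So the costs found below come from subgroups that contain few discoveries.
\end{Rem}

\section{The calibration cost of conditional testing}\label{sec:cost}

Let $1\le k\le m/2$ and $0<t\le1$. A configuration is \emph{$(k,t)$-separated} if $k\le|\gO|\le2k$ and $\Pr(V\ge v)\le t$ for every outlier score $v$, where $V$ is the score of an inlier. The minimax power is
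\[
\Pi(\gB)=\sup_{\gB\text{-valid procedures}}\ \ \inf_{(k,t)\text{-separated}}\ \frac{\E|\gR\cap\gO|}{|\gO|}.
\]
Let $\Pi^{\iid}(\gB)$ be the same quantity when both validity and power refer only to i.i.d.\ inliers. Then $\Pi\le\Pi^{\iid}$, and both are non-increasing in $t$.

The conformal $p$-value of an outlier has mean at most $t+1/(n+1)$. Thus, for fixed $\alpha$, BH attains power tending to one under the marginal requirement \eqref{eq:marg} as soon as $t+1/n=o(k/m)$.

\subsection{Warm-up: infinite VC dimension}
\begin{The}\label{the:inf}
If $\gB$ has infinite VC dimension, then $\Pi^{\iid}(\gB)\le\alpha+\sqrt{2\alpha/(mt)}$ for every $n$.
\end{The}
Power $\alpha$ is trivial, since one may reject everything with probability $\alpha$. So for such a class no amount of calibration data improves the order of the Bonferroni threshold.

\subsection{The exact worst-case power}
Fix $\alpha$ and $D$, and consider sequences with
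\begin{equation}\label{eq:regime}
k\to\infty,\qquad\frac km\to0,\qquad\frac{m}{m+n}\to\pi\in(0,1),\qquad\frac{\log(mt)}{\log k}\to b\in(0,1).
\end{equation}

\begin{The}[Exact limit]\label{the:exact}
Assume \eqref{eq:regime}, and put
\[
L=1+\Big\lfloor\frac{D-1}{1-b}\Big\rfloor,\qquad\Pi^*=\min\Big\{1,\frac{\alpha}{1-(1-\pi)^L}\Big\}.
\]
\begin{itemize}
\item[(i)] $\Pi(\gB)\ge\Pi^*-o(1)$, uniformly over all classes $\gB$ of VC dimension at most $D$.
\item[(ii)] Let $\mathcal H_D$ be the class of affine hyperplanes of $\R^D$, whose VC dimension is $D$. If $D=1$, or if $(D-1)/(1-b)$ is not an integer, then $\Pi(\mathcal H_D)\to\Pi^*$.
\end{itemize}
\end{The}

The integer $L$ is the size of the largest cluster of high-scoring inliers that can hide in a subgroup. Among the high scores, a fraction of about $k^{b-1}$ come from inliers, and one point can lie in about $k^{D-1}$ small subgroups. A typical outlier therefore shares some subgroup with $L-1$ high-scoring inliers by chance. It then looks like a member of a subgroup made of $L$ inliers, and such a subgroup contains a test point with probability $1-(1-\pi)^L$.

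To reach this exact value of $L$, the procedure in (i) adds a thinning step to Algorithm~\ref{alg}. A test point opened at a high price is kept only with a small probability.

\begin{Cor}[Critical exponent]
Assume \eqref{eq:regime}, and let $L_\alpha=\lfloor\log(1-\alpha)/\log(1-\pi)\rfloor$. If $L_\alpha<D$, then $\limsup\Pi(\mathcal H_D)<1$. If $L_\alpha\ge D$, put
\[
b^*=1-\frac{D-1}{L_\alpha}.
\]
For $b<b^*$, $\Pi(\gB)\to1$ for every class of VC dimension at most $D$. For $b>b^*$, $\limsup\Pi(\mathcal H_D)<1$.
\end{Cor}
Indeed, $L\ge D$ always holds, and $\Pi^*=1$ exactly when $(D-1)/(1-b)<L_\alpha$. At a jump point, apply Theorem~\ref{the:exact}(ii) with a slightly smaller $b$ and use monotonicity in $t$.

For small $\alpha$ and $\pi$ we have $L_\alpha\approx\alpha n/m$. The critical exponent jumps from $0$ to $1/D$ near $n=Dm/\alpha$. For $D\ge2$ it then rises in steps, and stays below $1$ at every finite ratio $n/m$.

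\subsection{Balls, boxes and half-spaces}
The polynomial cost is not special to thin subgroups or to dependent inliers. For $D\le k$ and $a>0$ define
\[
\Lambda=D\log\frac{ek}{D},\qquad\tau(a)=\frac{\alpha}{m}\max\Big\{1,\ \frac{k}{\Lambda}\exp\Big(-a\,\frac{m\Lambda}{\alpha N}\Big)\Big\}.
\]

\begin{The}[Non-asymptotic bounds]\label{the:geo}
For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, such that the following hold whenever $D\le k\le m/2$.
\begin{itemize}
\item[(i)] If $\gB$ has VC dimension at most $D$, $n\ge Cm/\alpha$ and $t\le c\,\tau(C)$, then $\Pi(\gB)\ge1-\delta$.
\item[(ii)] Let $\gB$ be the balls, the axis-parallel boxes or the half-spaces of $\R^d$, with $d\ge4$ and $D=2d$. If $t\ge C\tau(c)$, then $\Pi^{\iid}(\gB)\le\alpha+\delta$.
\end{itemize}
\end{The}

All three classes have VC dimension at most $2d$, so both parts apply to them. The exponential factor equals $(ek/D)^{-aDm/(\alpha N)}$. To gain an unbounded factor over Bonferroni, one therefore needs $N\gtrsim dm/\alpha$. The order of the threshold stops improving only when $N$ is of order $m\Lambda/\alpha$.

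\section{Concluding remarks}\label{sec:end}
Two limitations remain. First, Theorem~\ref{the:exact} is an asymptotic worst-case result under exchangeability. We have not found the exact limit at the jump points, for i.i.d.\ inliers, or for an individual class such as balls. For balls in dimension at least four, Theorem~\ref{the:geo} gives the loss in the exponent only up to a constant factor.

Second, the procedures are randomized, and their tuning uses $k$ and $t$. Their validity does not depend on these values being correct. We do not know whether a deterministic procedure can attain the same critical exponent.

\appendix
\section{Technical details}

\subsection{Proof of Theorem \ref{the:valid}}
Fix $B\in\gB$ and let $m_0=m-|\gO|$. List the tags of all inliers in the following order: the opened inliers in $B$ in order of opening, then the unopened inliers in $B$ in pool order, then the inliers outside $B$ in the same way. The $n$ calibration tags cut this list into $n+1$ \emph{gaps}. Let $g_h$ be the number of test tags in the $h$th gap, and let $T_h=g_1+\dots+g_h$.

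\begin{Lem}\label{lem:urn}
The list is a uniformly random arrangement of $n$ calibration tags and $m_0$ test tags. Consequently $\E g_h\le\gamma$ and, for $1\le H\le n+1$,
\[
\E\max_{H\le h\le n+1}\frac{T_h}{h}\le\gamma+2\sqrt{\gamma(1+\gamma)/H}.
\]
\end{Lem}
\begin{proof}
Condition on any held-out data, the pool, the positions of the outliers, and the random numbers that drive the draws. By exchangeability, the inlier tags in pool order are uniformly arranged. The number of inliers in $B$ is fixed by the conditioning, so from the list one can replay the run and recover every tag. The reordering is thus an injection of the finite set of arrangements into itself, and it preserves the uniform law.

The gaps are therefore exchangeable, with mean $\gamma_0=m_0/(n+1)\le\gamma$ and variance $\gamma_0(1+\gamma_0)n/(n+2)$. Their sum is constant, so their covariances are non-positive. The averages $T_h/h$ form a reverse martingale, and Doob's $L_2$ inequality gives the last claim.
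\end{proof}

Suppose a test inlier of $B$ lying in gap $h$ is opened, and let $u$ be the number of test points of $B$ opened before it. At that moment the weight of $G\cap B$ is $e^{\theta(h-1)-\epsilon u}/\gN$, and it is at most $1/\zeta$. Hence
\begin{equation}\label{eq:budget}
\theta(h-1)\le\lambda+\epsilon u,\qquad u+1\le R(B)\le\ell.
\end{equation}
Define $\phi(y)=\{1+(\theta y-\lambda)_+/\epsilon\}^{-1}$ for $0\le\theta y\le\lambda+\epsilon(\ell-1)$, and $\phi(y)=0$ for larger $y$. By \eqref{eq:budget}, $F(B)/\{R(B)\vee1\}\le\sum_hg_h\phi(h-1)$. Since $\phi$ is non-increasing,
\[
\FDR(B)\le\gamma\Big(1+\int_0^\infty\phi(y)\,{\rm d}y\Big)=\gamma\Big(1+\frac{\lambda+\epsilon\log\ell}{\theta}\Big).
\]

For the second claim, the case $H>n+1$ follows from $F(B)\le m\le\gamma H$. Otherwise, if $F(B)>0$, let $h$ be the gap of the last false discovery in $B$. By \eqref{eq:budget}, $h\vee H\le H\{R(B)\vee s\}/s$. As $F(B)\le T_{h\vee H}$,
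\[
\frac{F(B)}{R(B)\vee s}\le\frac Hs\max_{H\le i\le n+1}\frac{T_i}{i},
\]
and Lemma~\ref{lem:urn} applies. \qed

\subsection{Proof of Theorem \ref{the:keep}}
Let $\Phi$ be the total weight, so that $\Phi\le1$ initially. Consider a step at which $n'$ calibration and $m'$ test candidates are unopened, and let $\Sigma$ be the sum of their inverse prices. Opening a calibration point $i$ raises $\Phi$ by $(e^\theta-1)p(i)$. Opening a test point $i$ lowers it by $(1-e^{-\epsilon})p(i)$. Since $i$ is drawn with probability $1/\{p(i)\Sigma\}$, the expected gain and the expected loss at this step are
\begin{equation}\label{eq:drift}
\frac{(e^\theta-1)\,n'}{\Sigma}\qquad\text{and}\qquad\frac{(1-e^{-\epsilon})\,m'}{\Sigma}.
\end{equation}

(i) Stop the process when $m'\le An_G$ or the algorithm ends. By \eqref{eq:drift}, the stopped $\Phi$ is a non-negative supermartingale, so it exceeds $1/\zeta$ with probability at most $\zeta$. Outside this event the algorithm cannot end before $m'\le An_G$.

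(ii) Stop instead when $m'\le2An_G$ or the algorithm ends. As in (i), the expected number of test candidates unopened at that time is at most $\zeta m_G+2An_G$. Before that time the expected gain at each step is at most half the expected loss. The total loss $\Delta$ thus satisfies $0\le1-\E\Delta/2$. Each test point opened at a price above $p_0$ adds at least $(1-e^{-\epsilon})p_0$ to $\Delta$, which gives the last term. \qed

\subsection{Proof of Theorem \ref{the:inf}}
The following lemma will also be used for Theorem~\ref{the:geo}. Call a set $\Omega\subset\gX$ of $K$ \emph{sites} a \emph{$(K,r,\chi)$-system} for $\gB$ if it carries a graph of maximum degree at most $\chi$ in which every independent set is a union of at most $r$ traces $\Omega\cap B$.

\begin{Lem}\label{lem:lower}
If $\gB$ has a $(K,r,\chi)$-system, then
\[
\Pi^{\iid}(\gB)\le\alpha+\frac kK+2\sqrt{\frac{Nt\chi}{K}}+\sqrt{\frac{2\alpha r}{mt}}.
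\]
\end{Lem}
\begin{proof}
Fix a valid procedure and an integer $M\ge1$. Draw \emph{atoms} $y_1,\dots,y_M$ independently and uniformly from $\Omega$. Given the atoms, the inliers are i.i.d.\ as follows. With probability $t$ an inlier is \emph{high}: it has score $1$ and covariate $y_h$, with $h$ uniform on $[M]$. Otherwise it has score $0$ and a uniform covariate in $\Omega$. The outliers occupy a uniformly random set of test indices, and have score $1$ and independent uniform covariates in $\Omega$. Write $\sP_j$ for this experiment with $j$ outliers. Let $\beta$ be the average power under $\sP_k$, which bounds the worst-case power from above.

Under $\sP_{k-1}$, let $W$ be the number of rejected high inliers, and put $\mu=(m-k+1)t\ge mt/2$. Pick a test inlier $j$ uniformly and condition on its being high. With probability at most $Nt/M$, another high inlier uses the same atom index. In that case replace $X_j$ by a fresh uniform site. After this replacement, $X_j$ is uniform and independent of all other observations. The data then have law $\sP_k$, with $j$ as a uniformly chosen outlier. Hence
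\begin{equation}\label{eq:Wlow}
\E W\ge\mu(\beta-Nt/M).
\end{equation}

Call an atom \emph{bad} if it is the covariate of an outlier or is adjacent to another atom. Each atom is bad with probability at most $k/K+(M-1)\chi/K$. Now condition on the atoms and the outliers. The sites of the atoms that are not bad form an independent set $I$. It is the union of the traces of some $B_1,\dots,B_{r'}$ with $r'\le r$. No $B_i$ contains an outlier, so $\Pr\{R(B_i)>0\}=\FDR(B_i)\le\alpha$.

Partition $I$ into sets $I_i\subset B_i$, and let $U_i$ count the high test inliers in $I_i$. This count is binomial with some mean $\mu_i$, and $\sum_i\mu_i\le\mu$. By the Cauchy--Schwarz inequality,
\[
\E[U_i\,\I\{R(B_i)>0\}]\le\alpha\mu_i+\sqrt{\alpha\mu_i}.
\]
Every high inlier outside $I$ uses a bad atom. Summing over $i$ and removing the conditioning,
\[
\E W\le\mu\{\alpha+k/K+(M-1)\chi/K\}+\sqrt{\alpha r\mu}.
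\]
Combine this with \eqref{eq:Wlow}. Take $M=\lceil\sqrt{NtK/\chi}\,\rceil$ if $\chi>0$, and let $M\to\infty$ if $\chi=0$.
\end{proof}

A shattered set of $K$ points is a $(K,1,0)$-system. Letting $K\to\infty$ proves Theorem~\ref{the:inf}. \qed

\subsection{Proof of Theorem \ref{the:exact}(i)}
{\bf Screening.} Hold out $n_0$ calibration points and fix an integer $h_0\ge1$. Let $G_0$ consist of the pooled points whose conformal $p$-value against the held-out fold is at most $h_0/(n_0+1)$. Put $\ell=3k$. Take $G=G_0$ if $|G_0|\le\ell$, and $G=\emptyset$ otherwise. Let $U$ be the number of inliers in $G_0$. In a separated configuration,
\begin{equation}\label{eq:screen}
\E U\le\frac{(\text{pool size})\,h_0}{n_0+1},\qquad
\Pr(\text{some outlier is not in }G)\le\frac{n_0t}{h_0}+\frac{\E U}{k}.
\end{equation}
The first bound is super-uniformity. For the second, apply Markov's inequality to the number of held-out scores that are at least the smallest outlier score, and to the event $U>k$.

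{\bf The procedure.} Since $L(1-b)>D-1$, we can fix $b'\in(b,1)$ with $L(1-b')>D-1$. For large $k$ set
\[
\zeta=\frac1{\log k},\quad\epsilon=\zeta^2,\quad\theta=(1-b')\log k,\quad p_0=\frac{1}{\zeta^3k},\quad n_0=\lceil\zeta n\rceil,\quad h_0=\lceil nt\rceil.
\]
Run Algorithm~\ref{alg} with the remaining $n-n_0$ calibration points. Call an opening \emph{cheap} if its price is at most $p_0$. After the run, toss an independent coin with success probability $\zeta$ for each opened test point. Reject the point if its opening was cheap or its coin succeeds. All estimates below are uniform over classes, subgroups and configurations.

{\bf Error.} Fix $B\in\gB$. Let $R'$ be the number of opened test points in $B$, and $F'$ the number of inliers among them. Inequality \eqref{eq:budget} holds with $R'$ in place of $R(B)$. Put $H_0=\lceil1+(\lambda+1)/\theta\rceil$. Since $\lambda=(D+o(1))\log k$, we have $H_0=O(1)$. Also $\gamma=O(1)$.

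First consider the event $\epsilon R'\le1$. The price of a point of $B$ is at least the weight of $G\cap B$. So a test inlier of $B$ that is opened cheaply in gap $h$ satisfies
\[
\theta(h-1)\le\log(\gN p_0)+1=(D-1+o(1))\log k.
\]
For large $k$ this forces $h\le L$, so one of the first $L$ tags in the list is a test tag. By Lemma~\ref{lem:urn}, this has probability at most
\[
1-\prod_{i=0}^{L-1}\frac{n-n_0-i}{n-n_0+m-i}=1-(1-\pi)^L+o(1).
\]
Any other false discovery needs a successful coin. On the present event $F'\le T_{H_0}$ by \eqref{eq:budget}, so this has probability at most $\zeta\gamma H_0=o(1)$.

Next consider the event $\epsilon R'>1$. By \eqref{eq:budget}, every opened test inlier of $B$ lies in a gap $h\le H_0\epsilon R'$. Thus $F'\le H_0\epsilon R'\max_hT_h/h$. Given the data and the run, $R(B)$ is at least a ${\rm Binomial}(R',\zeta)$ variable, so the conditional mean of $1/\{R(B)\vee1\}$ is at most $2/(\zeta R')$. By Lemma~\ref{lem:urn}, this event contributes at most
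\[
2H_0\,\frac{\epsilon}{\zeta}\,\E\max_h\frac{T_h}{h}=O(\zeta)
\]
to $\FDR(B)$.

We conclude that $\FDR(B)\le\alpha_k$ for a deterministic sequence $\alpha_k\to1-(1-\pi)^L$. Return the rejection set with probability $\min\{1,\alpha/\alpha_k\}$, and the empty set otherwise. The resulting procedure is exactly $\gB$-valid.

{\bf Power.} By \eqref{eq:screen}, $\E U\le k^{b+o(1)}$, and $G$ contains all outliers with probability $1-o(1)$. Moreover $n_G\le U$ and $A=k^{1-b'+o(1)}$. By Theorem~\ref{the:keep}(ii), the expected number of test candidates that are not opened cheaply is at most
\[
3\zeta k+k^{1-b'+b+o(1)}+4\zeta k=o(k).
\]
The power is therefore at least $(1-o(1))\min\{1,\alpha/\alpha_k\}$, which tends to $\Pi^*$. \qed

\subsection{Proof of Theorem \ref{the:exact}(ii)}
Any $D$ affinely independent points are shattered by $\mathcal H_D$. Among $D+1$ points on a hyperplane, one lies in the affine hull of the others, so no $D+1$ points are shattered. By part (i), it remains to bound the power of an arbitrary valid procedure from above. The hypothesis gives
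\begin{equation}\label{eq:s}
(1-b)s<\min\{s,D-1\}\qquad\text{for }1\le s\le L-1.
\end{equation}
For $D=1$ we have $L=1$, and this condition is empty.

Let $Q=\lceil k\log k\rceil$. Define $K=LQ$ distinct sites
\[
x(i,y)=(i,i^2,\dots,i^{D-1},y)\in\R^D,\qquad i\in[L],\quad y\in\{0,\dots,Q-1\}.
\]
Let $P$ give mass $t/K$ to each observation $(x(i,y),1)$, and put the remaining mass on one observation with score $0$.

{\bf The power experiment $\sP$.} The inliers are i.i.d.\ from $P$. There are $k$ outliers at uniformly random test indices, with score $1$ and independent uniform sites. Let $J$ be a uniformly chosen outlier. Then $\beta=\sP(J\in\gR)$ is at least the worst-case power. Let $\sP_i$ be $\sP$ conditioned on $X_J$ having the form $x(i,\cdot)$, so that $\beta=L^{-1}\sum_i\sP_i(J\in\gR)$.

{\bf The planted experiment $\sQ$.} Generate data in the same way with $k-1$ outliers. Independently, draw $a_0$ uniformly from $\{0,\dots,Q-1\}$ and $a_1,\dots,a_{D-1}$ uniformly from $[k]$, and let $f(i)=\sum_{r<D}a_ri^r$. Draw distinct inlier indices $I_1,\dots,I_L$ uniformly, from the calibration and test inliers together. Overwrite $Z_{I_i}$ by
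\[
z_i=\big(x(i,f(i)\bmod Q),\,1\big).
\]
Given $f$ and the outliers, the inliers are exchangeable.

The hyperplane $B_f=\{x:x_D=a_0+\sum_{r=1}^{D-1}a_rx_r\}$ contains at most $L$ sites. With probability $1-O(k/Q)$, it contains no outlier and $f(i)<Q$ for all $i\in[L]$. This event depends only on $f$ and the outliers. On it, all planted points lie in $B_f$, and every discovery in $B_f$ is false. Validity gives
\begin{equation}\label{eq:plant}
\sQ(\text{some planted point is rejected})\le\alpha+o(1).
\end{equation}

Let $\sigma=\{i:I_i\text{ is a test index}\}$. Since $k=o(m)$, $\sQ(\sigma\ne\emptyset)\to1-(1-\pi)^L$. On this event draw $i_0$ uniformly from $\sigma$, and put $J=I_{i_0}$. By symmetry, $i_0$ is uniform on $[L]$.

{\bf Comparison of the experiments.} Condition on $(\sigma,i_0)$, and regard $J$ as a $k$th outlier. The index $J$, the $k$ outlier indices and their values then have the same joint law as under $\sP_{i_0}$. They are independent of $a_1,\dots,a_{D-1}$, because $a_0$ is uniform. The likelihood ratio of the remaining observations with respect to $\sP_{i_0}$ is
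\[
W=\mathop{\rm average}\ \prod_{i\ne i_0}\frac Kt\,\I\{Z_{I_i}=z_i\}.
\]
The average is over $a_1,\dots,a_{D-1}$, with $a_0$ determined by $X_J$, and over distinct inlier indices $(I_i)_{i\ne i_0}$ of the types prescribed by $\sigma$.

Take two independent copies of these variables, and mark the second with primes. In the $\sP_{i_0}$-mean of the product of the two terms, an index used by only one copy contributes a factor $1$. An index used by both contributes $K/t$ if it is assigned the same observation twice, and $0$ otherwise. Therefore
\[
\E W^2\le\sum_{S\subset[L]\setminus\{i_0\}}\Big(\frac Kt\Big)^{|S|}\Pr(I_i=I_i'\text{ for all }i\in S)\,\Pr(z_i=z_i'\text{ for all }i\in S).
\]
Let $s=|S|\ge1$. The first probability is $O(m^{-s})$. The second event says that
\[
\sum_{r=1}^{D-1}(a_r-a_r')(i^r-i_0^r)\equiv0\pmod Q\qquad\text{for all }i\in S.
\]
The left sides are $O(k)=o(Q)$, so for large $k$ they vanish as integers. By polynomial interpolation this linear system has rank $\min\{s,D-1\}$. Its probability is thus at most $k^{-\min\{s,D-1\}}$. Since $K/(mt)=k^{1-b+o(1)}$, the term indexed by $S$ is at most
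\[
k^{(1-b)s-\min\{s,D-1\}+o(1)},
\]
which tends to $0$ by \eqref{eq:s}. Hence $\E W^2\le1+o(1)$, and $\E|W-1|\to0$.

It follows that $\sQ(J\in\gR\mid\sigma,i_0)=\sP_{i_0}(J\in\gR)+o(1)$. Averaging over $(\sigma,i_0)$ and using \eqref{eq:plant},
\[
\{1-(1-\pi)^L\}\,\beta\le\alpha+o(1).
\]
Together with $\beta\le1$, this proves the claim. \qed

\subsection{Proof of Theorem \ref{the:geo}(i)}
Put $\zeta=\delta/4$ and $x=m\Lambda/(\alpha N)$. The constants $C_1,C_2,C_3$ below depend only on $\delta$. Let
\[
n'=\min\{\lfloor n/2\rfloor,\lceil2m\Lambda/\alpha\rceil\}.
\]
For $C\ge6$ we have $2m/\alpha\le n'\le4m\Lambda/\alpha$. Hold out $n_0=n'$ calibration points, pool another $n'$ with the test points, and discard the rest. Use the screening step of \eqref{eq:screen} with $h_0=\lceil n't/\zeta\rceil$ and $\ell=3k$. Then $\E U\le2+2n't/\zeta$.

Choose $C_1\ge2$ with $\lambda+\log\ell\le C_1\Lambda$, and run Algorithm~\ref{alg} with $\epsilon=1$ and $\theta=2C_1m\Lambda/(\alpha n')$. Theorem~\ref{the:valid} gives $\FDR(B)\le\alpha/2+\alpha/2$. Since $\lfloor n/2\rfloor\ge N/6$, we have $1\le\theta\le C_2(1+x)$ with $C_2=12C_1$. Hence $1\le A\le2e^{C_2(1+x)}$.

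Put $\kappa=(k/\Lambda)e^{-C_2x}$ and take $C\ge C_2$, so that $t\le c(\alpha/m)\max\{1,\kappa\}$. If $\kappa\ge C_3\ge1$, then $n't\le4c\Lambda\kappa$ and
\[
A\,\E U\le2e^{C_2}\Big(\frac{2}{\Lambda\kappa}+\frac{8c}{\zeta}\Big)k\le\zeta k,
\]
for $C_3$ large and $c$ small. By \eqref{eq:screen}, $G$ misses an outlier with probability at most $2\zeta$. By Theorem~\ref{the:keep}(i), the expected fraction of outliers missed is at most $2\zeta+\zeta+A\,\E U/k\le\delta$.

If $\kappa<C_3$, use the Bonferroni rule with all $n$ calibration points. By Markov's inequality, it misses a given outlier with probability at most $(m/\alpha)\{t+1/(n+1)\}\le cC_3+1/C$. This is at most $\delta$ for $c$ small and $C$ large. \qed

\subsection{Proof of Theorem \ref{the:geo}(ii)}
\begin{Lem}\label{lem:geo}
Let $d\ge4$ and $d'=\lfloor d/4\rfloor$. For all positive integers $q,L,J,K_0$, each of the three classes has
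\begin{itemize}
\item[(a)] a $(K,r,\chi)$-system with $r=J(2q)^L$, $K=d'Lrq/2$ and $\chi=2(q-1)$;
\item[(b)] a $(d'K_0,1,K_0)$-system.
\end{itemize}
\end{Lem}
\begin{proof}
We first treat orthants $\{z:z\le y\}$ in $\R^4$, with integer sites and corners.

(a) Consider a network with layers $0,\dots,L$, each a copy of $[J]\times[2q]^L$. For $j\in[J]$ and words $u,v\in[2q]^L$, the path $(j,u,v)$ visits the vertex $(j,v_1\cdots v_lu_{l+1}\cdots u_L)$ of layer $l$. The edges of the network are the edges of these paths, and every path that runs through the layers in order has this form. An edge at step $l$ is specified by $(j,v_1,\dots,v_l,u_l,\dots,u_L)$. Fixing all of these except $(u_l,v_l)$ gives a complete bipartite graph with $2q$ inputs and $2q$ outputs, which we call a switch. The switches at one step are vertex-disjoint.

The sites are the edges with $u_l,v_l\le q$. There are $LJ(2q)^{L-1}q^2=Lrq/2$ of them. Two sites are adjacent if they share an input or an output of a switch, so the degree is $2(q-1)$.

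An independent set is a partial matching in each switch. If that matching has $h$ edges, complete it as follows. Join the $q-h$ free inputs in $[q]$ to outputs above $q$. Join the $q-h$ free outputs in $[q]$ to inputs above $q$. Match the remaining $h$ inputs and $h$ outputs, all above $q$, to each other. This adds no site. The resulting perfect matchings form $r$ paths, which together use exactly the given sites.

Let $\rho$ and $\rho'$ be the lexicographic ranks of $(j,v_1,\dots,v_L)$ and $(j,u_L,\dots,u_1)$. A path uses an edge $e$ exactly when $\rho$ and $\rho'$ lie in two integer intervals $[\rho_-,\rho_+]$ and $[\rho'_-,\rho'_+]$ determined by $e$. Represent $e$ by the point $(\rho_-,-\rho_+,\rho'_-,-\rho'_+)$, and the path by the corner $(\rho,-\rho,\rho',-\rho')$. Distinct edges give distinct points, and a path uses $e$ exactly when its orthant contains that point.

(b) Take the sites $(h,-h,0,0)$, $h\in[K_0]$, all adjacent to each other. Each singleton and the empty set is the trace of an orthant.

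In $\R^d$, place $d'$ copies of either system on disjoint blocks of four coordinates, with no edges between copies. Set all other coordinates of a site to a sufficiently negative integer. One orthant then selects a trace in every copy independently. This multiplies $K$ by $d'$ and leaves $r$ and $\chi$ unchanged.

On a finite set, the trace of an orthant is the trace of a box. For integer vectors, $z\le y$ holds exactly when $\sum_i(d+1)^{z_i-y_i}<d+1/2$, and equality never occurs. After the map $z\mapsto((d+1)^{z_i})_{i\le d}$, each trace is therefore cut out by a half-space with no site on its boundary, and hence also by a large ball.
\end{proof}

Put $\zeta=\delta/4$, $x=m\Lambda/(\alpha N)$ and $k'=k/D\ge1$. By Lemma~\ref{lem:lower} and monotonicity in $t$, a system with
\begin{equation}\label{eq:need}
K\ge\frac k\zeta\qquad\text{and}\qquad\frac{2\alpha N}{m}\cdot\frac{r\chi}{K}\le\zeta^4
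\end{equation}
gives $\Pi^{\iid}\le\alpha+4\zeta$ for all $t\ge2\alpha r/(\zeta^2m)$. Let $c_0=\zeta^4/1344$ and $q=\lfloor e^{c_0x}\rfloor$. Note that $d'\ge D/14$.

Suppose first that $q>(k')^{1/4}$. Then $q\ge2$, so $c_0x\ge\max\{\log2,\frac14\log k'\}$, and $\log(ek')\le6c_0x$. Use system (b) with $K_0\ge k/\zeta$. The second quantity in \eqref{eq:need} is at most $28\log(ek')/x\le168c_0$. So \eqref{eq:need} holds with $r=1$, which suffices.

Now suppose $q\le(k')^{1/4}$. Use system (a) with
\[
L=\max\Big\{1,\Big\lfloor\frac{\log k'}{2\log(2q)}\Big\rfloor\Big\}
\]
and the smallest $J$ for which $K\ge k/\zeta$. Then $(2q)^L\le2\sqrt{k'}$ and $\log(ek')\le6L\log(2q)$, so $d'L\ge\Lambda/\{84\log(2q)\}$. If $q=1$, then $\chi=0$. If $q\ge2$, then $\log(2q)\le2c_0x$, and
\[
\frac{2\alpha N}{m}\cdot\frac{r\chi}{K}\le\frac{8\alpha N}{md'L}\le\frac{672\log(2q)}{x}\le\zeta^4.
\]
So \eqref{eq:need} holds in both cases. Finally, $\log(ek')\le4(k')^{1/4}$ gives $2\sqrt{k'}\le8k/(\Lambda q)$. Together with $q\ge e^{c_0x}/2$, this yields
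\[
r\le\frac{2k}{\zeta d'Lq}+(2q)^L\le\frac{k}{\Lambda q}\Big\{\frac{168\log(2q)}{\zeta}+8\Big\}\le C'\,\frac k\Lambda\,e^{-c_0x/2},
\]
where $C'$ depends only on $\delta$. The claim follows for $c\le c_0/2$ and $C$ large. Decreasing $c$ and increasing $C$ preserves both parts of the theorem, so one pair of constants serves for both. \qed

\end{document}
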